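\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\PNE}{\textnormal{\textsc{Pure-NE}}}
\newcommand{\Stwo}{\Sigma_2^p}
\newcommand{\PNP}{\mathrm{P}^{\mathrm{NP}}}
\newcommand{\pos}[1]{\left[#1\right]_+}

\title{Pure Nash Equilibria in Network Intrusion Detection:\\
A Complexity Dichotomy for Identical Sensors and Targets\\[0.4em]
{\large Technical Report}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor deployment is easiest to operate when it is stable without randomization. In the
intrusion detection game of Lin et al., such a pure Nash equilibrium may fail to exist. We
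determine how hard it is to tell whether one does. Consider one source, identical targets,
identical sensors available on every edge, and a limit on the number of sensors. For every
fixed rational detection probability $\rho>0$ and fixed rational payoffs, existence is
decided by one minimum cut if a single sensor makes a route strictly unprofitable, and is
$\Stwo$-complete otherwise. With payoffs $\pm1$, the hard range is $0<\rho\le1/2$. In that
setting, hardness persists when the input includes the unique optimal defense of both the
pure and the mixed Stackelberg game, together with a mixed Nash equilibrium. We also
classify two restricted families with one source. With one target, existence is decidable in
polynomial time for identical sensors and is $\Stwo$-complete for arbitrary sensors. On trees
where the attacker is never indifferent about a target, it is decidable in polynomial time
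for identical sensors and is $\PNP$-complete for arbitrary sensors.
\end{abstract}

\begingroup
\small
\tableofcontents
\endgroup
\newpage

\section{Introduction}
\label{sec:introduction}

An operator who places sensors in an infrastructure network would like a deployment that
needs no revision after intruders have adapted to it. Lin, Zhang, Zhang, Chan, and Xue
\cite{lin2026} model this situation as a game on a graph. A defender equips edges with
sensors under resource limits. An attacker decides which targets to attack and picks a route
to each of them. A deployment and an attack that are best responses to each other form a
pure Nash equilibrium (NE).

The question studied here is whether one can recognize the networks that have such an
equilibrium. Lin et al.\ give an instance that has none \cite[Theorem~3.1]{lin2026} and a
condition under which a pure Stackelberg outcome is one \cite[Proposition~6.1]{lin2026}.
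They also show that the attacker's response to a fixed deployment takes one shortest path
computation, and that Stackelberg optimization is NP-hard
\cite[Theorems~4.1, 4.3, and~5.2]{lin2026}. One might hope to turn these results into an
efficient existence test, or at least a test that is efficient once the Stackelberg problem
has been solved. We show that both hopes fail in general, under standard complexity
assumptions.

Algorithmic work on route interdiction games largely concerns mixed strategies
\cite{washburn1995,jain2011,cerny2024}. Existence of a pure NE is NP-complete in graphical
games \cite{gottlob2005} and in a network game whose defender scans a path
\cite{mavronicolas2005}. It is $\Stwo$-complete when payoffs are given by circuits
\cite{schoenebeck2012} and in integer programming games \cite{carvalho2018}. These last two
results are the closest to ours that we know. Both allow the hard instance to be written
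into the payoff functions or the constraints. Completeness at the second level of the
polynomial hierarchy is also known for min--max clique \cite{ko1995}, bilevel knapsack
\cite{caprara2014}, and broad families of interdiction problems \cite{grune2026}. In our
main theorem, all payoffs and sensor parameters are constants, so the instance must be
encoded by an unweighted graph and a sensor count.

The main obstacle is that a reduction cannot prescribe the attacker's routes. Defender best
response is NP-hard against a prescribed mixture of routes \cite[Theorem~5.2]{lin2026}, but
in equilibrium the attacker may take any path through the unmonitored part of the graph. We
therefore use defender deviations that are cuts, which intercept routes however they are
chosen. The only routing decisions that matter are made at \emph{gates}, where an odd number
of targets lies behind two sensors. Their routes cannot be split evenly, and the direction
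of each imbalance encodes one Boolean variable.

This report makes the following contributions.
\begin{enumerate}[leftmargin=2.2em,itemsep=0.25em]
\item For one source, identical sensors, and identical targets, we classify every fixed
rational choice of detection probability $\rho>0$ and payoffs. Existence of a pure NE is a
minimum cut question if one sensor strictly deters, and is $\Stwo$-complete otherwise. In
the hard range, polynomial time does not suffice even with an NP oracle, such as an integer
programming solver, unless the polynomial hierarchy collapses.

\item For payoffs $\pm1$ and fixed rational $0<\rho\le1/2$, we prove the same lower bound on
instances whose pure Stackelberg, mixed Stackelberg, and mixed Nash solutions are given
explicitly. The hard question is whether one fair coin can be removed from the attacker's
strategy.

\item We classify the single-source game with one target, and on trees without attacker
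ties, as shown in Table~\ref{tab:summary}. For identical sensors, either restriction makes
the problem polynomial.
\end{enumerate}

\begin{table}[htbp]
\centering
\caption{Complexity of deciding whether a pure NE exists in networks with one source.}
\label{tab:summary}
\begin{tabular}{@{}llll@{}}
\toprule
Network & Identical sensors & Arbitrary sensors & Result\\
\midrule
Tree, no attacker ties & Polynomial & $\PNP$-complete & Theorem~\ref{thm:trees}\\
One target & Polynomial & $\Stwo$-complete & Theorem~\ref{thm:one-target}\\
Unrestricted & $\Stwo$-complete & $\Stwo$-complete & Theorem~\ref{thm:dichotomy}\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:structure} describes its
equilibria as saddle points. Section~\ref{sec:uniform} establishes the dichotomy, and
Section~\ref{sec:restricted} treats the restricted networks. The three reductions are given
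in full in the appendices.

\section{System Model and Player Strategies}
\label{sec:model}

We use the game of \cite{lin2026}. All numerical data are rational and encoded in binary.

\subsection{Network and Strategies}

Let $G=(\mathcal V,\mathcal E)$ be a connected undirected graph with disjoint sets of sources
and targets. The target set is $\mathcal T$. Each edge has a finite, possibly empty, list of
sensing actions, which we call \emph{sensors}. A sensor has a detection probability, a cost,
a server load, and a false alarm probability.

A \emph{configuration} $z$ selects at most one sensor per edge. It is feasible if its cost is
at most the budget $B$ and its total server load and aggregate false alarm probability meet
given limits. Let $\mathcal X$ be the set of feasible configurations. Our reductions set all
server loads and false alarm probabilities to zero.

A \emph{route} $r$ is a simple path from a source to a target $t(r)$. An attacker action
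$a\in\mathcal A$ is a possibly empty set of routes with distinct targets. Let $p_e(z)$ be the
detection probability of the sensor on $e$, or zero if there is none. Route $r$ escapes
detection with probability
\[
 q_r(z)=\prod_{e\in r}\bigl(1-p_e(z)\bigr).
\]

\subsection{Utility Functions}

An undetected attack on $t$ pays $U_D^u(t)<0$ to the defender and $U_A^u(t)>0$ to the
attacker. A detected attack pays $U_D^d(t)>0$ and $U_A^d(t)<0$. Put
\[
 \Delta_D(t)=U_D^d(t)-U_D^u(t),\qquad
 \Delta_A(t)=U_A^u(t)-U_A^d(t),\qquad
 \tau_t=-\frac{U_A^d(t)}{\Delta_A(t)}\in(0,1).
\]
The expected utilities are
\begin{align}
 U_D(z,a)&=\sum_{r\in a}\bigl(U_D^d(t(r))-\Delta_D(t(r))\,q_r(z)\bigr),
 \label{eq:ud}\\
 U_A(z,a)&=\sum_{r\in a}\Delta_A(t(r))\bigl(q_r(z)-\tau_{t(r)}\bigr).
 \label{eq:ua}
\end{align}
Thus $\tau_t$ is the escape probability at which an attack on $t$ breaks even. Utilities
extend to mixed strategies by expectation. By \emph{payoffs $\pm1$} we mean
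$U_A^u=U_D^d=1$ and $U_A^d=U_D^u=-1$ at every target. That game is zero-sum and has
$\tau_t=1/2$.

In the pure and mixed Stackelberg games, the defender first commits to a configuration or to
a distribution over configurations, respectively, and the attacker then best responds. A
\emph{pure Stackelberg outcome} is an optimal pure commitment together with the response to
it. How the attacker breaks ties does not affect payoffs in a zero-sum game.

\subsection{Decision Problems}
\label{subsec:problems}

The problem \PNE{} asks whether some pair in $\mathcal X\times\mathcal A$ consists of mutual
best responses. It lies in $\Stwo$, since it asks for a pair against which all deviations
fail and each deviation can be checked in polynomial time.

An instance has \emph{identical sensors} if every edge supports exactly one sensor, with unit
cost, a common detection probability $\rho\in(0,1]$, no server load, and no false alarms. We
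then take $B$ to be a positive integer, and a feasible configuration is a set of at most $B$
edges. An instance is \emph{uniform} if it has identical sensors, one source $s$, and the
same four payoffs at all targets. We omit the index $t$ in that case. The restricted setting
of \cite[Theorem~4.3]{lin2026} is the uniform game with $\rho=1$ and payoffs $\pm1$.

Let $\varphi(x,y)$ be a 3-CNF formula with $x=(x_1,\ldots,x_n)$. Call $\xi\in\{0,1\}^n$
\emph{blocking} if $\varphi(\xi,y)$ is false for every $y$. Deciding whether a blocking vector
exists is $\Stwo$-complete \cite{stockmeyer1976,wrathall1976}. By padding, we may assume that
$n\ge3$ and that $\varphi$ has at least one clause.

\section{Structure of the Simultaneous Game}
\label{sec:structure}

Lin et al.\ show that Nash equilibria are saddle points of $U_A$ when
$\Delta_D(t)/\Delta_A(t)$ does not depend on $t$ \cite[Theorem~6.2]{lin2026}. Reweighting the
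targets gives a saddle point description for all payoffs. The argument is of a familiar kind
for strategically zero-sum games \cite{moulin1978} and security games \cite{korzhyk2011}.
Define
\[
 \Phi(z,a)=\sum_{r\in a}\Delta_D(t(r))\bigl(q_r(z)-\tau_{t(r)}\bigr).
\]

\begin{lemma}
\label{lem:saddle}
In every instance, the Nash equilibria are exactly the saddle points of $\Phi$, with the
defender minimizing. Consequently:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item A pure NE exists if and only if
\[
 \min_{z\in\mathcal X}\max_{a\in\mathcal A}\Phi(z,a)
 =\max_{a\in\mathcal A}\min_{z\in\mathcal X}\Phi(z,a).
\]
In that case, every $z$ attaining the minimum on the left belongs to a pure NE.
\item If $(z^\star,\mu^\star)$ is a mixed NE and $z^\star$ is the only best response to
$\mu^\star$, then the defender plays $z^\star$ in every NE.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:ud}, $U_D(z,a)+\Phi(z,a)$ does not depend on $z$. The defender's best responses
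are therefore the minimizers of $\Phi$. Against any pure or mixed defense, both $U_A$ and
$\Phi$ are maximized separately for each target $t$, by choosing a route or omitting $t$. The
contributions of $t$ to the two functions differ by the positive factor
$\Delta_D(t)/\Delta_A(t)$, so the maximizers coincide. This proves the first claim.

Part (i) is the usual criterion for a pure saddle point of a matrix. For part (ii), saddle
points are interchangeable. If $(\sigma,\mu)$ is an NE, then so is $(\sigma,\mu^\star)$, and
hence $\sigma=z^\star$.
\end{proof}

Part (ii) lets a reduction exclude all unintended equilibrium configurations by exhibiting
one mixed equilibrium.

\section{Identical Sensors and Targets}
\label{sec:uniform}

In a uniform instance, a route that crosses one sensor gives the attacker
$\Delta_A(1-\rho-\tau)$. The sign of this number determines the complexity of \PNE.

\subsection{The Deterrence Dichotomy}

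The hard side rests on the following reduction.

\begin{proposition}
\label{prop:reduction}
Fix rational $\rho>0$ and rational payoffs with $1-\rho\ge\tau$. From a 3-CNF formula
$\varphi(x,y)$ with $n\ge3$, one can construct in polynomial time a uniform instance and a
feasible configuration $z^\star$. For each $\xi\in\{0,1\}^n$, one can also construct in
polynomial time a best response $a_\xi$ to $z^\star$. They have the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item Let $\mu^\star$ choose $a_{(0,\ldots,0)}$ and $a_{(1,\ldots,1)}$ with probability $1/2$
each. Then $(z^\star,\mu^\star)$ is a mixed NE, and the defender plays $z^\star$ in every NE.
\item The pair $(z^\star,a_\xi)$ is a pure NE if and only if $\xi$ is blocking.
\item If no vector is blocking, then the instance has no pure NE.
\end{enumerate}
\end{proposition}
\begin{proof}
Appendix~\ref{app:reduction} contains the construction and its analysis. The only deviations
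that compete with $z^\star$ against $a_\xi$ are cuts that encode satisfying assignments. Such
a cut is profitable exactly when its assignment agrees with $\xi$ at every gate.
\end{proof}

\begin{theorem}
\label{thm:dichotomy}
Fix rational $\rho\in(0,1]$ and rational payoffs, and consider uniform instances.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item If $1-\rho<\tau$, then a pure NE exists if and only if some set of at most $B$ edges
separates $s$ from $\mathcal T$. Hence \PNE{} is solvable in polynomial time.
\item If $1-\rho\ge\tau$, then \PNE{} is $\Stwo$-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose $1-\rho<\tau$, so that every route containing a sensor has negative attacker utility.
If $z$ is a feasible cut separating $s$ from $\mathcal T$, the empty action is a best response
to $z$. Every configuration is a best response to the empty action, so this pair is a pure NE.

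If no such cut exists, every feasible $z$ leaves some route without a sensor. Each best
response to $z$ is then nonempty and consists only of routes without sensors. The defender
gains by switching to a single sensor on one of those routes, so there is no pure NE. This
proves (i).

If $1-\rho\ge\tau$, the instance of Proposition~\ref{prop:reduction} has a pure NE exactly
when a blocking vector exists. Together with membership in $\Stwo$, this proves (ii).
\end{proof}

With payoffs $\pm1$, the problem is polynomial for $\rho>1/2$ and $\Stwo$-complete for
$0<\rho\le1/2$. The comparison with the pure Stackelberg game therefore depends on sensor
quality. At $\rho=1$, Stackelberg optimization is NP-hard and \PNE{} is easy. At
$\rho\le1/2$, deciding whether the pure Stackelberg value reaches a threshold is still in NP,
because attacker responses are shortest paths, while \PNE{} is complete for the next level.

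\subsection{Solving the Stackelberg Games Does Not Help}

A pure Stackelberg outcome is a pure NE exactly when its configuration is a best response to
its attacker action \cite[Proposition~6.1]{lin2026}. The next theorem measures the cost of
applying this criterion.

\begin{theorem}
\label{thm:stackelberg}
Fix rational $0<\rho\le1/2$ and payoffs $\pm1$. Suppose that a uniform instance is supplied
together with
\begin{itemize}[leftmargin=2.2em]
\item a configuration $z^\star$ that is the unique optimal commitment in both the pure and the
mixed Stackelberg game, and
\item a mixed NE in which the defender plays $z^\star$ and the attacker mixes equally between
two actions.
\end{itemize}
Deciding whether some pure Stackelberg outcome is a pure NE is $\Stwo$-hard. Deciding whether
a given pure Stackelberg outcome is a pure NE is coNP-hard.
\end{theorem}
\begin{proof}
Use the instances of Proposition~\ref{prop:reduction}. In a zero-sum game, the optimal mixed
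commitments are the defender's equilibrium strategies. By part (i), $z^\star$ is the only
one. It is pure, so it is also the only optimal pure commitment. Part (i) supplies the
required mixed NE as well.

The pure Stackelberg outcomes are thus the pairs consisting of $z^\star$ and a best response,
and every pure NE is among them. Parts (ii) and (iii) give the first claim. For the second,
take a formula in which the variables $x$ do not occur. By part (ii),
$(z^\star,a_{(0,\ldots,0)})$ is a pure NE exactly when the formula is unsatisfiable.
\end{proof}

\section{Restricted Networks}
\label{sec:restricted}

The reduction above uses many targets and many alternative routes. We now remove each feature
in turn. In this section, payoffs and sensor parameters are part of the input.

\subsection{One Target}

\begin{theorem}
\label{thm:one-target}
Consider instances with one source and one target.
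\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item With identical sensors, \PNE{} is solvable in polynomial time.
\item With arbitrary sensors, \PNE{} is $\Stwo$-complete. Hardness holds with payoffs $\pm1$
and only a cost budget, on a graph consisting of one edge followed by a chain of diamonds.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), let $d$ be the distance from the source $s$ to the target $t$. Let $j^\star$ be the
largest $j$ such that some feasible configuration places at least $j$ sensors on every route.
With the convention $0^0=1$, the two sides in Lemma~\ref{lem:saddle}(i) are
\[
 \Delta_D\pos{(1-\rho)^{j^\star}-\tau}
 \qquad\text{and}\qquad
 \Delta_D\pos{(1-\rho)^{\min\{B,d\}}-\tau}.
\]
It remains to compute $j^\star$. This is the disjoint cuts problem of Wagner
\cite{wagner1990}, and we include the short argument. For an integer $0\le j\le d$, minimize
$\sum_{uv\in\mathcal E}|\pi_u-\pi_v|$ subject to $\pi_s=0$, $\pi_t\ge j$, and
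$|\pi_u-\pi_v|\le1$ for all $uv\in\mathcal E$. This is a linear program.

If $z$ places at least $j$ sensors on every route, let $\pi_v$ be the least number of sensors
on a path from $s$ to $v$. This solution is feasible and has value at most $|z|$. Conversely,
let $\pi$ be feasible and let $\theta$ be uniform in $[0,1)$. The vector
$(\lfloor\pi_v+\theta\rfloor)_v$ is feasible, and its expected value equals the value of
$\pi$. Sensing the edges across which it changes places at least $j$ sensors on every route.
The optimum therefore equals the least number of sensors needed, and trying all $j$ gives
$j^\star$.

Appendix~\ref{app:one-target} proves the hardness in (ii).
\end{proof}

\subsection{Trees}

On a tree with one source, each target has one route. Call such an instance \emph{tie-free} if
$q_r(z)\ne\tau_{t(r)}$ for all routes $r$ and all $z\in\mathcal X$. The attacker then has a
unique best response to every feasible configuration.

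\begin{theorem}
\label{thm:trees}
Consider tie-free instances on trees with one source.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item With identical sensors, \PNE{} is solvable in polynomial time.
\item With arbitrary sensors, \PNE{} is solvable in polynomial time with an NP oracle. It is
$\PNP$-hard even on stars with only a cost budget.
\end{enumerate}
\end{theorem}
\begin{proof}
Compute a feasible $z^\star$ minimizing
\[
 \max_{a\in\mathcal A}\Phi(z,a)=\sum_r\Delta_D(t(r))\pos{q_r(z)-\tau_{t(r)}},
\]
and let $a^\star$ be the unique best response to it. By Lemma~\ref{lem:saddle}(i), a pure NE
exists if and only if $(z^\star,a^\star)$ is one. This holds exactly when $z^\star$ minimizes
$\Phi(\cdot,a^\star)$. Two minimizations over $\mathcal X$ therefore decide the problem.

With identical sensors, both objectives have the form $\sum_t\psi_t(j_t)$, where $j_t$ is the
number of sensors on the route to $t$. Root the tree at the source. For each vertex $v$ and
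all $j,b\le|\mathcal E|$, tabulate the least contribution of the subtree of $v$ when $j$
sensors lie between the source and $v$ and at most $b$ lie inside the subtree. Children can be
merged one at a time by trying every division of $b$ and both choices for the connecting edge.
This takes polynomial time and proves (i).

With arbitrary sensors, the values of each objective are computable in polynomial time and
have a common denominator of polynomial bit length. Binary search and prefix search with an NP
oracle find the minimum and a minimizer. Appendix~\ref{app:trees} proves the hardness in (ii).
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For one source, identical sensors, and identical targets, the complexity of pure Nash existence
depends on one inequality. If a single sensor strictly deters, a pure NE exists exactly when
the defender can afford a cut. Otherwise the problem is $\Stwo$-complete. With payoffs $\pm1$,
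the lower bound survives explicit solutions of the mixed Nash game and both Stackelberg games.
In the hard range, the criterion of Lin et al.\ therefore cannot be developed into an existence
test that runs in polynomial time with an NP oracle, unless the polynomial hierarchy collapses.

Our results concern exact equilibria. The profitable deviation in the main reduction may gain
only one intercepted route, so the proof gives no lower bound for equilibria with constant
relative regret. We also leave open identical sensors on planar networks or with a fixed number
of targets greater than one, and trees with attacker ties.

\appendix

\section{Proof of Proposition~\ref{prop:reduction}}
\label{app:reduction}

The reduction passes through a quantified clique problem of the kind studied by Ko and Lin
\cite{ko1995}. Its counting step adapts the clique reductions for maximum vertex coverage in
bipartite graphs \cite{apollonio2014,joret2015}, and it equalizes degrees with private paths as
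in \cite[Appendix~A]{lin2026}. The additional ingredients are the gates and a routing against
which only clique cuts can compete with $z^\star$.

\paragraph{Scores.}
Since $1-\rho\ge\tau>0$, we have $0<\rho<1$. Give a route with $j$ sensors the \emph{score}
\[
 \frac{1-(1-\rho)^j}{\rho}=\sum_{i=0}^{j-1}(1-\rho)^i.
\]
The score equals $j$ for $j\le1$ and lies in $[1,j-\rho]$ for $j\ge2$. Let $S(z,a)$ be the
total score of the routes of $a$. By \eqref{eq:ud},
$U_D(z,a)=|a|\,U_D^u+\rho\,\Delta_D\,S(z,a)$. A defender best response therefore maximizes the
expected score.

\paragraph{An auxiliary graph.}
Following the usual reduction to \textsc{Clique} \cite{karp1972}, form a graph $H$ whose
vertices are divided into groups.
\begin{itemize}[leftmargin=2.2em]
\item One group consists of a single vertex $v_0$.
\item For each $i\le n$, one group consists of two \emph{selectors} $u_i^0$ and $u_i^1$, which
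stand for the assignments $x_i=0$ and $x_i=1$.
\item For each clause, one group has a vertex for each of its literals. The vertex stands for
the assignment that makes the literal true.
\end{itemize}
Two vertices are adjacent if they lie in different groups and do not give opposite values to
one variable. Let $N$ be the number of vertices and $k$ the number of groups. Note that
$N\ge2n+1$.

A $k$-clique contains one vertex of each group. It therefore contains $v_0$ and selectors
$u_1^{\xi_1},\ldots,u_n^{\xi_n}$ for a unique vector $\xi$, which we call its \emph{pattern}.
A vector $\xi$ is the pattern of some $k$-clique if and only if $\varphi(\xi,\cdot)$ is
satisfiable, that is, if and only if $\xi$ is not blocking.

\paragraph{Construction.}
Set
\begin{equation}
 M=(N-1)k+\binom k2,\qquad
 L=\left\lceil\frac{3N(kM+1)}{\rho}\right\rceil,\qquad
 B=N+M.
 \label{eq:parameters}
\end{equation}
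Every target is a leaf, and we call its edge \emph{pendant}. A \emph{block} is a set of $3N$
targets attached to the same vertex. A \emph{link} of a vertex $h$ is a path of length two from
$s$ to $h$ through a private vertex. The graph $G$ has the following parts.
\begin{enumerate}[leftmargin=2.2em]
\item For each edge $f=uv$ of $H$, add a \emph{hub} $h_f$ with three links and $L$ blocks. Join
it to the hubs $h_u$ and $h_v$ of the next item by two edges, called \emph{connectors}.

\item For each vertex $v$ of $H$, add a hub $h_v$ with $N-\deg_H(v)\ge1$ links. Its links and
connectors are its $N$ \emph{entrances}. A \emph{heavy edge} joins $h_v$ to a new vertex $b_v$,
which has $L+M$ blocks.

\item For each $i\le n$, add a \emph{gate} $g_i$ with $2(L-k)$ blocks and one \emph{extra}
target. Two \emph{light edges} join $g_i$ to the hubs of $u_i^0$ and $u_i^1$.

\item Add $M-2n$ further light edges. Each joins $s$ to a new vertex with $L-k$ blocks.

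\item Attach $NL-(L+M)$ blocks to $h_v$ if $v$ is not a selector, and $NL-(L+M)-(L-k)$ blocks
if it is. Attach one extra target to $h_{v_0}$.
\end{enumerate}
All these counts are nonnegative, because $L>M\ge\max\{k,2n\}$ and $N\ge3$. The graph is simple
and connected, and it has polynomial size because $\rho$ is fixed. Let $z^\star$ consist of the
$N$ heavy edges and the $M$ light edges, so that $|z^\star|=B$.

Call the component of $s$ in $G-z^\star$ the \emph{core}. It contains all hubs and the targets
attached to them, which we call \emph{exposed}. All other targets are \emph{guarded}. Each
guarded target can be reached across one sensor but not across none. By \eqref{eq:ua} and
$1-\rho\ge\tau$, we have two facts.
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item Every best response to $z^\star$ attacks all exposed targets, using routes inside the
core. Each of its other routes crosses exactly one edge of $z^\star$ and then ends at a target
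attached to the far end of that edge.
\item Every action that attacks all targets by routes of these two forms is a best response to
$z^\star$.
\end{enumerate}
When $1-\rho=\tau$, a best response may omit guarded targets, and (R1) allows for this.

\paragraph{The intended routes.}
We first define an action $a^\circ$ that attacks every target in a block. The hub $h_v$
\emph{serves} its own blocks and the blocks at $b_v$. If $v$ is a selector, $h_v$ also serves
half of the blocks at the adjacent gate. Each $h_v$ thus serves exactly $NL$ blocks.

From each block served by $h_v$, route three targets through each of the $N$ entrances of
$h_v$. If the entrance is a connector from $h_f$, send these three routes over the three
different links of $h_f$. From each block attached to an edge hub $h_f$, route $N$ targets over
each of its three links. The targets in item~4 have unique routes.

Call the connectors and the edges of links \emph{middle edges}. Let $\lambda(e)$ be the number
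of routes of $a^\circ$ that use $e$. An entrance carries $3\cdot NL$ routes, and a link of $h_f$
carries $2\cdot NL+L\cdot N$ routes. Hence
\begin{equation}
 \lambda(e)=
 \begin{cases}
 3N(L+M),&e\text{ heavy},\\
 3NL,&e\text{ middle},\\
 3N(L-k),&e\text{ light},
 \end{cases}
 \label{eq:loads}
\end{equation}
and $\lambda(e)\le1$ for pendant edges. No route of $a^\circ$ meets $z^\star$ twice, so
\[
 S^\star:=S(z^\star,a^\circ)=3N(BL+NM-kM).
\]
We say that the following pairs of edges \emph{conflict}:
\begin{itemize}[leftmargin=2.2em]
\item the two edges of one link;
\item an edge of a link of $h_f$ and a connector of $h_f$;
\item the heavy edge at $h_v$ and an edge of an entrance of $h_v$;
\item the heavy edge at $h_v$ and an edge of a link of $h_f$, where $v\in f$.
\end{itemize}
These pairs share $3NL$, $NL$, $3(L+M)$, and $L+M$ routes of $a^\circ$, respectively. Every
conflicting pair therefore shares at least $L$ routes.

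The action $a_\xi$ adds $n+1$ \emph{extra routes} to $a^\circ$. One reaches the extra target at
$h_{v_0}$ over a link of that hub. For each $i$, one reaches the extra target at $g_i$ over a
link of the hub of $u_i^{\xi_i}$ and the light edge at that hub. By (R2), $a_\xi$ is a best
response to $z^\star$.

\paragraph{Only clique cuts compete against the intended routes.}

\begin{lemma}
\label{lem:competitors}
Let $z\ne z^\star$ be feasible with $S(z,a^\circ)>S^\star-3N$. Then $S(z,a^\circ)\le S^\star$,
and $z$ contains no light or pendant edge. Moreover, there is a $k$-clique $K$ of $H$ such that
$z$ contains exactly one edge of each link of $h_v$ for $v\in K$, and no edge of any link of
$h_v$ for $v\notin K$.
\end{lemma}
\begin{proof}
The bounds on route scores give
\begin{equation}
 S(z,a^\circ)\le\sum_{e\in z}\lambda(e)
 -\rho\,\bigl|\{r\in a^\circ:|r\cap z|\ge2\}\bigr|.
 \label{eq:union}
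\end{equation}
There are only $N$ heavy edges, so \eqref{eq:loads} bounds the sum by
$3N(BL+NM)=S^\star+3NkM$. If $z$ has fewer than $B$ nonpendant edges, this bound drops by at
least $3NL-1\ge\rho L$. If $z$ contains a conflicting pair, the subtracted term in
\eqref{eq:union} is at least $\rho L$. By \eqref{eq:parameters}, either case gives
$S(z,a^\circ)\le S^\star-3N$. Thus $z$ consists of exactly $B$ nonpendant edges, no two of which
conflict.

Let $K$ be the set of vertices $v$ of $H$ for which the heavy edge at $h_v$ is missing from $z$.
Put $j=|K|$, let $e(K)$ be the number of edges of $H$ inside $K$, and let $p$ be the number of
middle edges in $z$.

Each link of a vertex hub $h_v$ contributes at most one edge to $z$, and none if $v\notin K$.
At an edge hub $h_f$, the configuration cannot use both a link edge and a connector. It uses at
most three link edges, and none unless $f\subseteq K$. It uses at most $|f\cap K|$ connectors.
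So $h_f$ contributes at most $|f\cap K|$ edges, plus one if $f\subseteq K$. Summing gives
\begin{equation}
 p\le\sum_{v\in K}\bigl(N-\deg_H(v)\bigr)+\sum_f|f\cap K|+e(K)=Nj+e(K).
 \label{eq:count}
\end{equation}
If $j=0$, then $p=0$ and $z=z^\star$. Hence $j\ge1$.

Since $|z|=|z^\star|$, exactly $d=p-j$ light edges are missing from $z$, and $d\le M$. By
\eqref{eq:loads},
\begin{equation}
 \sum_{e\in z}\lambda(e)
 =S^\star+3N\bigl(pL-j(L+M)-d(L-k)\bigr)
 =S^\star+3N(kd-Mj).
 \label{eq:balance}
\end{equation}
The left side exceeds $S^\star-3N$, so the integer $kd-Mj$ is nonnegative. With $d\le M$, this
gives $j\le k$. With \eqref{eq:count}, it also gives
\[
 N-1+\frac{k-1}{2}=\frac Mk\le\frac dj\le N-1+\frac{e(K)}{j}\le N-1+\frac{j-1}{2}.
\]
Thus $j=k$, and equality holds throughout. It follows that $K$ is a $k$-clique and that $d=M$,
so $z$ has no light edge. Equality also holds in \eqref{eq:count}, so every link of $h_v$ with
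$v\in K$ contributes exactly one edge. Finally, \eqref{eq:union} and \eqref{eq:balance} give
$S(z,a^\circ)\le S^\star$.
\end{proof}

Now include the extra routes. Their total score under $z^\star$ is $n$, so
$S(z^\star,a_\xi)=S^\star+n$. Let $z\ne z^\star$ be feasible. If $S(z,a^\circ)\le S^\star-3N$,
then, because each extra route has at most four edges,
\begin{equation}
 S(z,a_\xi)-S(z^\star,a_\xi)\le-3N+4(n+1)-n<0.
 \label{eq:far}
\end{equation}
Otherwise, let $K$ be the clique from Lemma~\ref{lem:competitors}, and let $\zeta$ be its
pattern. Under $z$, the extra route at $h_{v_0}$ scores one. The extra route at $g_i$ scores one
if $\xi_i=\zeta_i$ and zero otherwise. Hence
\begin{equation}
 S(z,a_\xi)-S(z^\star,a_\xi)\le1-|\{i:\xi_i\ne\zeta_i\}|.
 \label{eq:near}
\end{equation}

\paragraph{A clique cut is profitable however the attacker routes.}

\begin{lemma}
\label{lem:deviation}
Let $a$ be any best response to $z^\star$, and let $\xi$ be a vector that is not blocking.
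Suppose that, for every $i$, at most $3N(L-k)$ routes of $a$ use the light edge at the hub of
$u_i^{1-\xi_i}$. Then some feasible $z$ satisfies $S(z,a)\ge S(z^\star,a)+1$.
\end{lemma}
\begin{proof}
Let $K$ be a $k$-clique with pattern $\xi$, and put
\[
 W=\{h_v:v\in K\}\cup\{h_f:f\subseteq K\}.
\]
Let $z$ consist of the heavy edges at the hubs $h_v$ with $v\notin K$ and all middle edges with
exactly one end in $W$. The vertex hubs in $W$ have $Nk$ entrances, of which $2\binom k2$ are
connectors inside $W$. The edge hubs in $W$ have $3\binom k2$ links. Therefore
\[
 |z|=(N-k)+Nk-2\binom k2+3\binom k2=N+M=B.
\]

By (R1), no route of $a$ returns to the core after leaving it. A route that visits $W$ must
therefore first enter $W$ along a middle edge, and that edge belongs to $z$. Every such route
scores at least one under $z$.

All targets attached to $W$ are exposed. They are attacked by $a$, and their routes score zero
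under $z^\star$. The clique $K$ contains $v_0$ and $n$ selectors, so the number of these targets
is
\begin{align*}
 1+3N\Bigl(k(NL-L-M)-n(L-k)+\tbinom k2L\Bigr)
 &=1+3N\bigl(ML-kM-n(L-k)\bigr)\\
 &=1+3N(M-n)(L-k).
\end{align*}
Switching from $z^\star$ to $z$ gains at least one on each of them.

Only a route to a guarded target can lose score, and it loses at most one. A route through the
heavy edge at $h_v$ loses nothing, because either $h_v\in W$ or that edge is in $z$. A route
through the light edge at the hub of $u_i^{\xi_i}$ visits $W$ and also loses nothing. There are
$M-n$ other light edges. Each carries at most $3N(L-k)$ routes, by hypothesis for the edges at
gates and by the number of targets for the rest. The total loss is at most $3N(M-n)(L-k)$, which
leaves a net gain of at least one.
\end{proof}

\paragraph{Part (i).}
Average \eqref{eq:far} or \eqref{eq:near} over $\xi=(0,\ldots,0)$ and $\xi=(1,\ldots,1)$. The
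right side of \eqref{eq:near} averages to $1-n/2<0$. Thus $z^\star$ is the only best response to
$\mu^\star$. Both actions in the support of $\mu^\star$ are best responses to $z^\star$, so the
pair is a mixed NE. By Lemma~\ref{lem:saddle}(ii), the defender plays $z^\star$ in every NE.

\paragraph{Part (ii).}
If $\xi$ is blocking, it differs from the pattern of every $k$-clique. By \eqref{eq:far} and
\eqref{eq:near}, no deviation from $z^\star$ is profitable against $a_\xi$. If $\xi$ is not
blocking, Lemma~\ref{lem:deviation} applies to $a_\xi$, which sends exactly $3N(L-k)$ routes
through the light edge at the hub of each $u_i^{1-\xi_i}$.

\paragraph{Part (iii).}
Suppose that no vector is blocking and that a pure NE exists. By part (i), it has the form
$(z^\star,a)$. By (R1), a route of $a$ that uses a light edge at $g_i$ uses only one such edge
and ends at a target attached to $g_i$. There are $6N(L-k)+1$ such targets, so one of the two
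light edges carries at most $3N(L-k)$ routes. Choose $\xi_i$ so that this edge is the one at the
hub of $u_i^{1-\xi_i}$. The resulting vector $\xi$ is not blocking, and
Lemma~\ref{lem:deviation} gives a profitable deviation. This contradiction completes the proof.
\qed

\section{Proof of Theorem~\ref{thm:one-target}(ii)}
\label{app:one-target}

\paragraph{Items.}
We use the textbook encoding of 3-CNF satisfiability as \textsc{Subset Sum} \cite{sipser2012}.
Quantified subset sum problems also underlie the results of \cite{caprara2014,carvalho2018}.
Write integers in base ten, with one digit for each variable and one for each clause. Each
literal has an \emph{item} whose cost has a one in the digit of its variable, a one in the digit
of every clause containing it, and zeros elsewhere. Each clause has two items whose only nonzero
digit is a one at that clause. Let $B$ have a one in every variable digit and a three in every
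clause digit. In particular, $B\ge3$.

Sums of items have no carries, even if one item is duplicated. A set of total cost $B$ therefore
contains exactly one literal of each variable, and these literals satisfy $\varphi$. Conversely,
the literals of any satisfying assignment extend by clause items to a set of total cost $B$.

\paragraph{Construction.}
A diamond consists of two paths of length two with common ends. The graph has one edge $e_0$
leaving the source, followed by a chain of diamonds ending at the target. For each $i\le n$, one
diamond carries the item of $x_i$ on one branch and the item of $\neg x_i$ on the other. Every
remaining item has its own diamond, which carries it on both branches. A route thus selects a
vector $\xi$. It carries the $x$-literals made true by $\xi$ and one copy of every item that is
not an $x$-literal.

Put $\eta=1/(2B^2)$. The first edge of a branch carrying an item of cost $c$ supports a sensor of
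cost $c$ and detection probability $\eta c$. The edge $e_0$ supports a sensor of cost $B$ and
detection probability $\eta(B-1/2)$. No other sensor is available. The budget is $B$, and the
payoffs are $\pm1$. Let $z^\star$ select only the sensor on $e_0$. Every other feasible
configuration omits that sensor.

\paragraph{The defender plays $z^\star$ in every NE.}
Under $z^\star$, all routes have the same detection probability, which is below $1/2$. Each of
them is therefore a best response. Let $\mu^\star$ be uniform over all routes. It meets each
branch with probability $1/2$, so any feasible $z\ne z^\star$ detects it with probability at most
$\eta B/2<\eta(B-1/2)$. The claim follows from Lemma~\ref{lem:saddle}(ii).

\paragraph{A pure NE exists exactly when a blocking vector exists.}
The empty action is not a best response to $z^\star$. Hence a pure NE exists if and only if
$z^\star$ is a best response to some route. Let a route select $\xi$. If $\xi$ is blocking, any
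feasible $z\ne z^\star$ places sensors of total cost at most $B-1$ on the route. Its detection
probability is at most $\eta(B-1)$, so $z^\star$ is a best response. If $\xi$ is not blocking,
the route carries items of total cost exactly $B$. Their sensors detect it with probability at
least
\[
 1-e^{-\eta B}\ge\eta B-\frac{(\eta B)^2}{2}=\eta\Bigl(B-\frac14\Bigr),
\]
so $z^\star$ is not a best response. \qed

\section{Proof of Theorem~\ref{thm:trees}(ii)}
\label{app:trees}

Krentel \cite{krentel1988} showed that it is $\PNP$-complete to decide whether a Boolean formula
$\psi$ is satisfiable and its lexicographically largest satisfying assignment ends in $1$. Add a
new leading variable, and replace $\psi$ by the statement that either this variable and $\psi$
are both true, or all variables are false. The result is satisfiable and has the same answer.
Convert it to a 3-CNF formula $\varphi(x,y)$ with auxiliary variables $y$. Let $\xi^{\max}$ be
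the lexicographically largest vector that is not blocking. We must decide whether
$\xi^{\max}_n=1$.

\paragraph{Construction.}
Take the items and budget of Appendix~\ref{app:one-target}. Give an item $j$ of cost $c_j$ the
value $v_j=2^{n+1}c_j$, increased by $2^{n-i}$ if $j$ is the item of the positive literal $x_i$.
Let $o$ be the item of $\neg x_n$. Add a duplicate $o'$ with the same cost and value $v_o-1$.

As in the knapsack reduction of \cite[Appendix~C]{lin2026}, use a star centered at the source
with one target for each item. The edge of item $j$ supports a sensor of cost $c_j$ and detection
probability $1/2$. The defender's payoffs at that target are $U_D^d=v_j$ and $U_D^u=-v_j$, so
sensing an attacked target gains $v_j$. The attacker's payoffs $(U_A^u,U_A^d)$ are $(1,-3)$ at
$o$ and $(3,-1)$ elsewhere. The thresholds are $3/4$ and $1/4$, so the instance is tie-free. The
attacker always attacks every target other than $o$, and it attacks $o$ exactly when $o$ has no
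sensor.

A set of cost exactly $B$ has value at least $2^{n+1}B-1$. A cheaper set has value less than
$2^{n+1}(B-1)+2^n$, which is smaller.

\paragraph{No pure NE senses $o$.}
If $z$ senses $o$, its sensors on attacked targets cost less than $B$. Since $\varphi$ is
satisfiable and $o'$ can replace $o$, some set of cost exactly $B$ avoids $o$. Sensing that set
is a profitable deviation.

\paragraph{A pure NE exists exactly when $\xi^{\max}_n=1$.}
If $z$ does not sense $o$, all targets are attacked. Such a configuration belongs to a pure NE
exactly when it is a feasible set of maximum value. A set of cost $B$ whose $x$-literals encode
$\xi$ has value $2^{n+1}B+\sum_i2^{n-i}\xi_i$, reduced by one if it contains $o'$. Every feasible
set of maximum value therefore encodes $\xi^{\max}$ and avoids $o'$. It also avoids $o$ if and
only if $\xi^{\max}_n=1$. \qed

\begin{thebibliography}{99}
\small

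\bibitem{lin2026}
X.~Lin, Z.~Zhang, Z.~Zhang, K.~S. Chan, and G.~Xue, ``Resource-aware intrusion detection in
infrastructure networks: A game-theoretic approach,'' arXiv:2608.06655, 2026.

\bibitem{washburn1995}
A.~Washburn and K.~Wood, ``Two-person zero-sum games for network interdiction,''
\emph{Operations Research}, vol.~43, no.~2, 1995.

\bibitem{jain2011}
M.~Jain, D.~Korzhyk, O.~Van\v{e}k, V.~Conitzer, M.~P\v{e}chou\v{c}ek, and M.~Tambe, ``A double
oracle algorithm for zero-sum security games on graphs,'' in \emph{Proc. AAMAS}, 2011.

\bibitem{cerny2024}
J.~\v{C}ern\'y, C.~K. Ling, C.~Kroer, and G.~Iyengar, ``Layered graph security games,'' in
\emph{Proc. IJCAI}, 2024, arXiv:2405.03070.

\bibitem{gottlob2005}
G.~Gottlob, G.~Greco, and F.~Scarcello, ``Pure Nash equilibria: Hard and easy games,''
\emph{Journal of Artificial Intelligence Research}, vol.~24, 2005.

\bibitem{mavronicolas2005}
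M.~Mavronicolas, V.~Papadopoulou, A.~Philippou, and P.~Spirakis, ``A graph-theoretic network
security game,'' in \emph{Proc. WINE}, 2005.

\bibitem{schoenebeck2012}
G.~Schoenebeck and S.~Vadhan, ``The computational complexity of Nash equilibria in concisely
represented games,'' \emph{ACM Transactions on Computation Theory}, vol.~4, no.~2, 2012.

\bibitem{carvalho2018}
M.~Carvalho, A.~Lodi, and J.~P. Pedroso, ``Existence of Nash equilibria on integer programming
games,'' in \emph{Operational Research (IO 2017)}, Springer, 2018.

\bibitem{ko1995}
K.-I. Ko and C.-L. Lin, ``On the complexity of min-max optimization problems and their
approximation,'' in \emph{Minimax and Applications}, Kluwer, 1995.

\bibitem{caprara2014}
A.~Caprara, M.~Carvalho, A.~Lodi, and G.~J. Woeginger, ``A study on the computational complexity
of the bilevel knapsack problem,'' \emph{SIAM Journal on Optimization}, vol.~24, no.~2, 2014.

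\bibitem{grune2026}
C.~Gr\"une, B.~Johannes, J.~B. Orlin, and L.~Wulf, ``Completeness in the polynomial hierarchy and
PSPACE for many natural problems derived from NP,'' arXiv:2602.12350, 2026.

\bibitem{stockmeyer1976}
L.~J. Stockmeyer, ``The polynomial-time hierarchy,'' \emph{Theoretical Computer Science},
vol.~3, no.~1, 1976.

\bibitem{wrathall1976}
C.~Wrathall, ``Complete sets and the polynomial-time hierarchy,'' \emph{Theoretical Computer
Science}, vol.~3, no.~1, 1976.

\bibitem{moulin1978}
H.~Moulin and J.-P. Vial, ``Strategically zero-sum games: The class of games whose completely
mixed equilibria cannot be improved upon,'' \emph{International Journal of Game Theory}, vol.~7,
1978.

\bibitem{korzhyk2011}
D.~Korzhyk, Z.~Yin, C.~Kiekintveld, V.~Conitzer, and M.~Tambe, ``Stackelberg vs.\ Nash in
security games: An extended investigation of interchangeability, equivalence, and uniqueness,''
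\emph{Journal of Artificial Intelligence Research}, vol.~41, 2011.

\bibitem{wagner1990}
D.~K. Wagner, ``Disjoint $(s,t)$-cuts in a network,'' \emph{Networks}, vol.~20, no.~4, 1990.

\bibitem{apollonio2014}
N.~Apollonio and B.~Simeone, ``The maximum vertex coverage problem on bipartite graphs,''
\emph{Discrete Applied Mathematics}, vol.~165, 2014.

\bibitem{joret2015}
G.~Joret and A.~Vetta, ``Reducing the rank of a matroid,'' \emph{Discrete Mathematics and
Theoretical Computer Science}, vol.~17, no.~2, 2015.

\bibitem{karp1972}
R.~M. Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer
Computations}, Plenum, 1972.

\bibitem{sipser2012}
M.~Sipser, \emph{Introduction to the Theory of Computation}, 3rd~ed., Cengage, 2012.

\bibitem{krentel1988}
M.~W. Krentel, ``The complexity of optimization problems,'' \emph{Journal of Computer and System
Sciences}, vol.~36, no.~3, 1988.

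\end{thebibliography}

\end{document}
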